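\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{restated}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries Theorem~\ref{#1}.}]\itshape}{\end{trivlist}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hcal}{\mathcal{H}}

\newcommand{\ThmMain}{For every $\eps\in(0,1]$ there is a deterministic algorithm for insertion-only streams, with unrestricted computation time, that properly colors the input graph with at most $\lceil(1+\eps)\Delta\rceil$ colors. It makes
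$O\big(\eps^{-1}(\log\log\Delta+\log(2/\eps))\big)$ passes and uses $n\cdot\poly(\eps^{-1}\log n)$ bits of memory.}

\newcommand{\ThmConst}{For every $\gamma\in(0,1)$ there is a deterministic algorithm for insertion-only streams, with unrestricted computation time, that properly colors the input graph with $(2/\gamma)^{O(1)}\Delta^{1+\gamma}$ colors. It makes $O(\log(2/\gamma))$ passes and uses $\Ot(n)$ bits of memory.}

\newcommand{\ThmNet}{Fix $\eps\in(0,1]$. Let the edges of $G$ be partitioned arbitrarily among machines with unrestricted local computation, connected by a rooted tree of depth $D$ whose links carry $\Ot(n)$ bits per round. Then a proper $\lceil(1+\eps)\Delta\rceil$-coloring of $G$ can be computed deterministically in $O(D\log\log\Delta)$ rounds.}

\title{Derandomizing Coloring in Near-Linear Space:\\
$O(\Delta)$ Colors in $O(\log\log\Delta)$ Passes over an Insertion-Only Stream}
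\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to derandomize an algorithm for a local graph problem is to let a leader add up statistics of the edges and pick a good random seed. Such statistics bound how many nodes remain undecided after a phase. We show how a leader that keeps only $\Ot(n)$ bits can also control \emph{where} in the graph those nodes lie.

As a result, we obtain a deterministic semi-streaming algorithm that colors an $n$-node graph of maximum degree $\Delta$ with $\lceil(1+\eps)\Delta\rceil$ colors in $O(\log\log\Delta)$ passes, for every fixed $\eps>0$. The best previous deterministic bound for $O(\Delta)$ colors was $O(\sqrt{\log\Delta})$ passes, so the number of passes improves exponentially. We also obtain $O_\gamma(\Delta^{1+\gamma})$ colors in $O(\log(2/\gamma))$ passes, and a distributed version for machines that hold arbitrary parts of the edge set and communicate over $\Ot(n)$-bit links.

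The algorithms are for insertion-only streams. They use exhaustive search, which stays within the memory bound but may take exponential time.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Censor-Hillel, Parter and Schwartzman~\cite{CPS} asked how much randomness helps in solving local problems when communication is scarce. Their method replaces the coins of one phase by a short seed. It estimates the progress made by a seed through a sum of simple terms, and has a leader choose the seed from these sums. The method has been very successful in the congested clique, where $(\Delta+1)$-coloring now takes $O(1)$ deterministic rounds~\cite{CDP}. In that model each node holds its whole neighborhood, so it can tell whether a seed is good \emph{for it}.

This ability is lost when the edges are scattered, so that nobody sees a whole neighborhood, and only $\Ot(n)$ bits about them reach the leader at a time. The standard model for this situation is the \emph{semi-streaming} model~\cite{FKMSZ}, in which an algorithm with $\Ot(n)$ bits of memory makes passes over the edges.

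For coloring, the gap between randomized and deterministic algorithms in this model is provable. With randomness, one pass suffices for $\Delta+1$ colors~\cite{ACK}. Assadi, Chen and Sun~\cite{ACS} proved that without randomness one pass does not suffice even for $\poly(\Delta)$ colors. They also gave deterministic algorithms with $O(\Delta^2)$ colors in two passes and with $O(\Delta)$ colors in $O(\log\Delta)$ passes. Chechik, Chen and Zhang~\cite{CCZ} recently improved the latter to $O(\sqrt{\log\Delta})$ passes.

How many passes does it cost to give up randomness? The obstacle to a fast algorithm is that a sum over the edges only counts conflicts. A seed with few conflicts may put all of them in one dense part of the graph. The uncolored nodes are then fewer by a constant factor, but their degrees are as large as before, and the next phase is no easier. This paper shows how to prevent that.

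\subsection{Our Contribution}

\paragraph{Coloring with a linear palette.}
Our main result is that $O(\log\log\Delta)$ passes suffice, even for a palette only slightly larger than $\Delta$.

\begin{theorem}\label{thm:main}
\ThmMain
\end{theorem}

The source of the speedup is familiar from randomized algorithms. Suppose that the palette is $\sigma$ times larger than the degree, and that every node tries a random color. About a $1/\sigma$ fraction of each neighborhood stays uncolored, so the ratio between palette and degree becomes about $\sigma^2$. To imitate this deterministically, we need a seed whose failures are spread evenly over the neighborhoods. There are about $\Delta$ seeds to choose from, and $n$ neighborhoods. A counter for every seed and every neighborhood would take as much memory as the graph itself.

Our main idea is that about $n/\Delta$ sets of size at most $\Delta$, which we call \emph{monitors}, can stand in for all the neighborhoods. Any set of nodes that meets every monitor in few nodes induces a sparse subgraph. We can afford a counter for every seed and every monitor.

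A random sample of the neighborhoods is a family of monitors, but we do not know how to select such a sample deterministically from a stream. Fortunately, monitors need not be neighborhoods. Their defining property carries over from the graph to a sparse summary of it, and back again. The true neighborhoods thus prove that monitors exist for the summary, and the algorithm may use any family that works for the summary.

A second difficulty is that a single seed may be bad for a constant fraction of the monitors. We use several seeds at once, each on its own part of the palette, and distribute the nodes among them after the conflicts are known. This gives a color trial that makes almost the expected progress in \emph{every} large monitor.

\paragraph{A constant number of passes.}
The same tools give a tradeoff in which the exponent of $\Delta$ approaches $1$ exponentially fast in the number of passes.

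\begin{theorem}\label{thm:const}
\ThmConst
\end{theorem}

\paragraph{Networks with restricted bandwidth.}
Everything that our algorithms gather in a pass can be merged along a tree. They can therefore be run by a leader over a spanning tree, in the manner of the CONGEST algorithm of~\cite{CPS}. The bandwidth needed does not grow with the number of machines.

\begin{theorem}\label{thm:net}
\ThmNet
\end{theorem}

\subsection{Related Work}

\paragraph{Coloring in streams.}
The closest earlier results are those of~\cite{ACS,CCZ} described above. Keeping conflict counters for all the functions of a small hash family, and storing the conflicts of a good function in the next pass, is the technique of~\cite{ACS}. Giving each node a few candidate colors and storing only the edges on which candidates collide is the palette sparsification of~\cite{ACK}. For exactly $\Delta+1$ colors, Assadi, Chakrabarti, Ghosh and Stoeckl~\cite{ACGS} gave a deterministic algorithm with $O(\log\Delta\log\log\Delta)$ passes, which we do not improve. Our comparison with earlier work concerns passes, colors and memory. We make no claim about running time, and unlike the algorithms of~\cite{ACS}, ours do not handle edge deletions.

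\paragraph{Distributed coloring and derandomization.}
Pairwise independent color trials and their derandomization go back to Luby~\cite{Luby}. The maximal independent set algorithm of~\cite{CPS} already steers the set of surviving nodes, by weighting each node according to its age. Monitors pursue the same aim with many constraints in place of one weighted sum. The fact that spare colors accelerate random trials underlies fast randomized algorithms such as~\cite{SW}. In the LOCAL model, Balliu et al.~\cite{BBDKKM} recently showed that $O(\Delta)$-coloring cannot be done in $o(\log\Delta/\log\log\Delta)+O(\log^*n)$ rounds.

\paragraph{Sampling and summaries.}
Our summary is an instance of the merge-and-reduce method for deterministic sampling~\cite{BCEG,ACHPWY}. The existence proof for monitors combines the $\eps$-net argument~\cite{HW} with the estimation of degrees into a set from a small sample of that set, as in~\cite{AKK,GGR}. What is new here, to our knowledge, is finding monitors through a summary and using them to choose seeds.

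\section{Preliminaries and Notation}

\paragraph{The model.}
The input is a simple graph $G$ on $V=[n]$ with maximum degree $\Delta$. In each pass every edge arrives once, in an arbitrary order. We assume that $\Delta$ is known, which costs one pass, and that $\Delta\ge4$, since otherwise the graph can be stored. All working memory is counted, including the memory used between passes. Time is not counted.

Logarithms are to base $2$, and $\Ot(\cdot)$ hides factors of $\poly(\log n)$. All numerical parameters are rationals with $O(\log n)$ bits. By \emph{exhaustive search} we mean listing the candidates one at a time and testing each, reusing the memory. A test may itself run over all subsets of a node set.

\paragraph{Degrees and excess.}
For a possibly weighted graph $H$, let $\deg_H(v,L)$ be the total weight of the edges from $v$ to the set $L$, and let $e_H(A,L)=\sum_{v\in A}\deg_H(v,L)$. The \emph{excess} of $L$ over a threshold $\tau\ge0$ is
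\begin{equation}\label{eq:excess}
\ex_H(L,\tau)=\sum_{v\in L}\max\{0,\deg_H(v,L)-\tau\}
=\max_{A\subseteq L}\big(e_H(A,L)-\tau|A|\big).
\end{equation}
The degrees in $H[L]$ add up to at most $\tau|L|+\ex_H(L,\tau)$. For $t>0$, at most $\ex_H(L,\tau)/t$ of them exceed $\tau+t$.

\paragraph{Concentration.}
We use the following standard bounds.

\begin{fact}[Chernoff]\label{fact:chernoff}
If $X$ is a sum of independent indicator variables, $\E X\le\mu$ and $0<\lambda\le1$, then $\Pr[|X-\E X|>\lambda\mu]\le2e^{-\lambda^2\mu/3}$.
\end{fact}

\begin{fact}[Hoeffding; see~\cite{DR} for case (b)]\label{fact:hoeffding}
Let each of $Y_1,\dots,Y_k$ take values in an interval of length $w$, and let $Y=\sum_jY_j$. Then $\Pr[Y>\E Y+t]\le e^{-2t^2/(kw^2)}$ for all $t>0$, in each of the following cases.
\begin{enumerate}
\item[(a)] The $Y_j$ are independent.
\item[(b)] Balls are thrown independently into $k$ bins, and $Y_j$ is a nondecreasing function of the set of balls in bin $j$.
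\end{enumerate}
\end{fact}

Case (b) holds because such variables are negatively associated.

\paragraph{Small sets of seeds.}
We need a hash family whose size is almost linear in its range. We get one by subsampling a pairwise independent family.

\begin{lemma}\label{lem:seeds}
Let $1\le q\le2n$ be an integer and let $\xi\in(0,1)$. In $\Ot(q/\xi^2)$ memory, and without reading the stream, one can compute a list $\Hcal$ of $O(q\xi^{-2}\log n)$ functions $V\to[q]$, each described by $O(\log n)$ bits, with the following property. For a uniformly random $h\in\Hcal$, all nodes $u\ne v$ and all $c\in[q]$,
\[
\Pr[h(u)=h(v)]\le\frac{1+\xi}{q}\qquad\text{and}\qquad\Pr[h(v)=c]\le\frac{1+\xi}{q}.
\]
\end{lemma}

\begin{proof}
Let $z$ be the least prime larger than $\max\{n,3q/\xi\}$. For uniformly random $\alpha,\beta\in\mathbb Z_z$, put $h(v)=1+(((\alpha v+\beta)\bmod z)\bmod q)$. The values $h(v)$ are pairwise independent, and each outcome has probability at most $1/q+1/z\le(1+\xi/3)/q$. Hence each of the at most $3n^2$ events in the statement has probability at most $(1+\xi/3)/q$.

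Draw $K=\lceil27q\xi^{-2}\ln(12n^2)\rceil$ such functions independently. By Fact~\ref{fact:chernoff} with $\lambda=\xi/3$ and a union bound, with probability at least $1/2$ each event holds for at most $(1+\xi/3)^2K/q\le(1+\xi)K/q$ of them. Exhaustive search finds such a list.
\end{proof}

\section{Deterministic Coloring}

\subsection{Derandomization tools}

\paragraph{The challenge.}
Let $U$ be a set of uncolored nodes that induces maximum degree at most $d$. We want to color part of $U$ so that the remaining set $L$ induces much smaller degrees. Three things stand in the way.
\begin{enumerate}
\item[(C1)] The set $L$ is not known in advance, and we cannot store $G[U]$ in order to evaluate the degrees inside it later.
\item[(C2)] There are at least $d$ seeds, so we can afford only about $n/d$ counters for each.
\item[(C3)] Possibly no single seed is good for all of these counters.
\end{enumerate}
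The next three tools address these in turn. Their memory bounds do not include the $O(n\log n)$ bits that record the current partial coloring and the current partition of the nodes.

\paragraph{Tool 1: A summary of all induced degrees.}
The error in the following lemma is proportional to $|L|$, so the summary is useful for small sets too.

\begin{lemma}\label{lem:summary}
Let $G[U]$ have maximum degree at most $d$, and let $\delta\in(0,1)$. In one pass and $\Ot(|U|/\delta^2)$ memory one can compute a weighted graph $H$ on $U$ such that for all $L\subseteq U$ and $\tau\ge0$,
\[
|\ex_G(L,\tau)-\ex_H(L,\tau)|\le\delta d|L|.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:excess}, it suffices to ensure that $|e_G(A,L)-e_H(A,L)|\le\delta d|L|$ whenever $A\subseteq L\subseteq U$. Put $M=\lceil25\delta^{-2}|U|\ln(2n)\log^2n\rceil$.

\emph{Halving.} Let $F$ be a set of $2M$ edges on $U$, and write $F[L]$ for those with both ends in $L$. We claim that some $F'\subseteq F$ of size $M$ satisfies
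\begin{equation}\label{eq:halve}
|2e_{F'}(A,L)-e_F(A,L)|\le5\sqrt{|F[L]|\cdot|L|\cdot\ln(2n)}\qquad\text{for all }A\subseteq L\subseteq U.
\end{equation}
Pair up the edges of $F$ and keep a random edge from each pair. An edge contributes $0$, $1$ or $2$ to $e_F(A,L)$, and it contributes $0$ unless it lies in $F[L]$. So $2e_{F'}(A,L)-e_F(A,L)$ is a sum of at most $|F[L]|$ independent terms with mean zero and values in $[-2,2]$. By Fact~\ref{fact:hoeffding}(a), a pair $(A,L)$ with $|L|=\ell\ge1$ violates~\eqref{eq:halve} with probability at most $2(2n)^{-3\ell}$. There are at most $(2n)^\ell$ such pairs, and $\sum_{\ell\ge1}2(2n)^{-2\ell}<1$. Thus $F'$ exists, and exhaustive search finds it.

\emph{The algorithm.} We keep buffers $0,1,2,\dots$, where the edges of buffer $i$ have weight $2^i$. An arriving edge of $G[U]$ enters buffer $0$. Whenever buffer $i$ holds at least $2M$ edges, we remove a set $F$ of $2M$ of them and put $F'$ in buffer $i+1$. The output $H$ is the union of the buffers.

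Let $m\le d|U|/2$ be the number of edges of $G[U]$. At most $m/2^i$ edges ever enter buffer $i$, so the number $t_i$ of halvings there satisfies $2^it_i\le m/(2M)$. In particular, halvings occur in at most $2\log n$ buffers. This gives the memory bound.

\emph{The error.} Fix $L$ and let $\ell=|L|$. Let $w_i$ be $2^i$ times the number of edges inside $L$ that ever enter buffer $i$. Let $E_i$ be $2^i$ times the sum of the right-hand sides of~\eqref{eq:halve} over the halvings in buffer $i$. For every $A\subseteq L$ the total error is at most $\sum_iE_i$. We have $w_0\le d\ell/2$, and~\eqref{eq:halve} with $A=L$ gives $w_{i+1}\le w_i+E_i/2$. If $w_i\le d\ell$, then by the Cauchy--Schwarz inequality,
\[
E_i\le5\sqrt{2^it_i\cdot w_i\cdot\ell\ln(2n)}\le\frac52\,d\ell\sqrt{\frac{|U|\ln(2n)}{M}}\le\frac{\delta d\ell}{2\log n}.
\]
At most $2\log n$ of the $E_i$ are nonzero. By induction, $w_i\le d\ell$ for every $i$, and hence $\sum_iE_i\le\delta d\ell$.
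\end{proof}

\paragraph{Tool 2: Monitors.}

\begin{definition}
Let $H$ be a possibly weighted graph on $U$. A family $\Scal$ of subsets of $U$ \emph{monitors $H$ with error $\theta$} if for all $L\subseteq U$ and $\tau\ge0$,
\[
|S\cap L|\le\tau\ \text{ for every }S\in\Scal\qquad\Longrightarrow\qquad\ex_H(L,\tau)\le\theta|L|.
\]
\end{definition}

The family of all neighborhoods monitors $G[U]$ with error $0$. If a small error is allowed, then roughly a $1/d$ fraction of them suffices.

\begin{lemma}\label{lem:exist}
Let $G[U]$ have maximum degree at most $d$, where $d\ge1$, and let $\delta\in(0,1)$. Then $G[U]$ is monitored with error $3\delta d$ by a family of at most
\[
s=\min\Big\{|U|,\ \frac{30\,|U|\ln(8n)\ln(2n)}{\delta^3d}\Big\}
\]
sets, each of size at most $d$.
\end{lemma}

\begin{proof}
Put $p=3\ln(8n)/(\delta^2d)$ and $\rho=5p\ln(2n)/\delta$, so that $s=\min\{|U|,2\rho|U|\}$. If $\rho\ge1$, take all the neighborhoods in $G[U]$. So assume $\rho<1$, and hence $p<1$. Note that $p\ell\ge1$ whenever $\ell>\delta d$.

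\emph{Fingerprints.} Every $L\subseteq U$ has a subset $F$ with $|F|\le2p|L|$ such that
\begin{equation}\label{eq:finger}
\big|\deg_G(v,F)/p-\deg_G(v,L)\big|\le\delta d\qquad\text{for all }v\in U.
\end{equation}
To see this, put each node of $L$ in $F$ independently with probability $p$. By Fact~\ref{fact:chernoff} with $\mu=pd$, a given $v$ violates~\eqref{eq:finger} with probability at most $1/(4n)$. By Markov's inequality, the size bound fails with probability at most $1/2$.

\emph{The family.} For each integer $\ell$ with $\delta d<\ell\le|U|$ and each $F\subseteq U$ with $|F|\le2p\ell$, fix a set $Z_{F,\ell}$ of $\lceil\delta\ell\rceil$ nodes $v\in U$ that have the largest values of $\deg_G(v,F)$. Put each node of $U$ in a set $W$ independently with probability $\rho$. The probability that $W$ misses $Z_{F,\ell}$ is at most $e^{-\rho\delta\ell}=(2n)^{-5p\ell}$. For each $\ell$ there are at most $(2n)^{2p\ell}$ choices of $F$. So $W$ misses some $Z_{F,\ell}$ with probability at most $n(2n)^{-3}<1/2$. Also $|W|\le2\rho|U|$ with probability at least $1/2$. Fix a set $W$ of at most this size that meets every $Z_{F,\ell}$, and let $\Scal$ consist of the neighborhoods in $G[U]$ of the nodes of $W$.

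\emph{The guarantee.} Suppose that $\deg_G(w,L)\le\tau$ for all $w\in W$, and let $\ell=|L|$. If $\ell\le\delta d$, then $\ex_G(L,\tau)\le\ell^2\le\delta d\ell$. Otherwise, take a fingerprint $F$ of $L$ and a node $w\in W\cap Z_{F,\ell}$. Every $v\in U\setminus Z_{F,\ell}$ satisfies
\[
\deg_G(v,L)\le\frac{\deg_G(v,F)}p+\delta d\le\frac{\deg_G(w,F)}p+\delta d\le\deg_G(w,L)+2\delta d\le\tau+2\delta d.
\]
The nodes of $L\setminus Z_{F,\ell}$ therefore contribute at most $2\delta d\ell$ to the excess. The node $w$ contributes nothing. The set $Z_{F,\ell}$ has at most $\delta\ell$ other nodes, and each contributes at most $d$.
\end{proof}

The proof chooses $W$ with full knowledge of the graph. The algorithm only uses the fact that some such family exists.

\begin{lemma}\label{lem:monitors}
Under the assumptions of Lemma~\ref{lem:exist}, one pass and $\Ot(|U|/\delta^3)$ memory suffice to compute a family of at most $s$ sets, each of size at most $d$, that monitors $G[U]$ with error $5\delta d$.
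\end{lemma}

\begin{proof}
Compute the summary $H$ of Lemma~\ref{lem:summary}. A family that monitors one of $G[U]$ and $H$ with error $\theta$ monitors the other with error $\theta+\delta d$. By Lemma~\ref{lem:exist}, some family of the required size monitors $H$ with error $4\delta d$. Find such a family by exhaustive search. A candidate takes $O(sd\log n)=\Ot(|U|/\delta^3)$ bits. It is tested by running over all $L\subseteq U$, each with the least admissible $\tau$. The family found monitors $G[U]$ with error $5\delta d$.
\end{proof}

\paragraph{Tool 3: A balanced color trial.}
Suppose that a node competes with $B$ neighbors for a palette of $C$ colors. A random color then fails with probability at most $B/C$. The next lemma nearly attains this rate in many given sets simultaneously. Throughout, put
\[
g(\eta)=c_0\,\eta^{-3}\lceil\log n\rceil^2,
\]
where $c_0$ is a sufficiently large absolute constant.

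\begin{lemma}\label{lem:trial}
Suppose we are given a proper partial coloring, a set $U$ of uncolored nodes, a family $\Scal$ of at most $n^2$ subsets of $U$, a number $\eta\in(0,1)$, and a palette $P$ of $C$ colors with $g(\eta)\le C\le2n$. Suppose that every node of $U$ has at most $B\le C$ neighbors that lie in $U$ or already have a color from $P$. Then in two passes one can properly color part of $U$ from $P$, so that the set $L\subseteq U$ of nodes left uncolored satisfies
\[
|S\cap L|\le\max\big\{g(\eta),\ (B/C+\eta)|S|\big\}\qquad\text{for every }S\in\Scal.
\]
The memory used is $\Ot\big(|U|/\eta^4+C(|\Scal|+1)/\eta^2+\sum_{S\in\Scal}|S|\big)$.
\end{lemma}

\begin{proof}
Put $\xi=\eta/5$ and $k=\lceil2\xi^{-2}\ln(4n^2)\rceil$. We choose $c_0$ so that $g(\eta)\ge\max\{k/\xi,\,3k\ln(16n^3)\}$. Sets with fewer than $g(\eta)$ nodes satisfy the conclusion automatically, and we discard them.

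Take disjoint subpalettes $P_1,\dots,P_k\subseteq P$, each with $q=\lfloor C/k\rfloor$ colors. Then $kq\ge C-k\ge(1-\xi)C$. Let $\Hcal$ be the list of Lemma~\ref{lem:seeds} for $q$ and $\xi$. For $j\in[k]$ and $h\in\Hcal$, the \emph{candidate} of $v\in U$ is the $h(v)$-th color of $P_j$. Let $b_{j,h}(v)$ be the number of neighbors of $v$ that already have this color. Let $r_h(v)$ be the number of neighbors $u\in U$ with $h(u)=h(v)$. Our pessimistic estimator is
\[
\psi_{j,h}(v)=b_{j,h}(v)+\frac{r_h(v)}k,\qquad\Psi_{j,h}(S)=\sum_{v\in S}\psi_{j,h}(v).
\]

\emph{First pass.} We compute $\Psi_{j,h}(S)$ for all $j$, $h$ and $S$. For each $h$ we also compute the number $R_h$ of edges of $G[U]$ whose ends have the same value under $h$. Each of these quantities is a sum over the edges, so it needs one counter of $O(\log n)$ bits. There are at most $k|\Hcal|(|\Scal|+1)=\Ot(C(|\Scal|+1)/\eta^2)$ counters.

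\emph{Choosing the seeds.} We claim that there are $h_1,\dots,h_k\in\Hcal$ such that
\begin{align}
\frac1k\sum_{j=1}^k\min\{|S|,\Psi_{j,h_j}(S)\}&\le(B/C+4\xi)|S|\qquad\text{for every }S\in\Scal,\label{eq:seeds}\\
\sum_{j=1}^kR_{h_j}&\le2k^2|U|.\label{eq:store}
\end{align}
Draw the $h_j$ independently and uniformly. The color of a colored neighbor of $v$ lies in at most one subpalette. A neighbor in $U$ appears with coefficient $1/k$ for each of the $k$ indices. Hence
\[
\E\Big[\frac1k\sum_j\psi_{j,h_j}(v)\Big]\le\frac{(1+\xi)B}{kq}\le\frac{1+\xi}{1-\xi}\cdot\frac BC\le\frac BC+3\xi.
\]
The minima in~\eqref{eq:seeds} are independent and lie in $[0,|S|]$. By Fact~\ref{fact:hoeffding}(a), a given $S$ violates~\eqref{eq:seeds} with probability at most $e^{-2\xi^2k}\le1/(4n^2)$. The expectation of $\sum_jR_{h_j}$ is at most $k\cdot\frac{B|U|}2\cdot\frac{1+\xi}q\le k^2|U|$, so~\eqref{eq:store} fails with probability at most $1/2$. This proves the claim. Both conditions can be checked from the counters, so exhaustive search finds the seeds.

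\emph{Second pass.} We compute $b_{j,h_j}(v)$ for all $j$ and all $v\in U$. We also store every edge $uv$ of $G[U]$ such that $h_j(u)=h_j(v)$ for some $j$. By~\eqref{eq:store}, this takes $\Ot(k^2|U|)=\Ot(|U|/\eta^4)$ memory.

\emph{Assigning nodes to seeds.} Consider a partition $U=U_1\cup\dots\cup U_k$. Say that $v\in U_j$ \emph{fails} if $b_{j,h_j}(v)>0$, or if $v$ has a neighbor $u\in U_j$ with $h_j(u)=h_j(v)$. Every node of $U_j$ that does not fail takes its candidate for $(j,h_j)$. Since the subpalettes are disjoint, the coloring stays proper. The set $L$ of failing nodes is determined by the partition and the stored data. It therefore suffices to show that a good partition exists, as exhaustive search will then find one.

Put each node in a uniformly random part, independently. Fix $S\in\Scal$, and let $Y_j$ be the number of failing nodes in $S\cap U_j$. Conditioned on $v\in U_j$, the node $v$ fails with probability at most $\min\{1,\psi_{j,h_j}(v)\}$. Thus $\E Y_j\le\frac1k\min\{|S|,\Psi_{j,h_j}(S)\}$.

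The variable $Y'_j=\min\{Y_j,2|S|/k\}$ is a nondecreasing function of the set $U_j$. By~\eqref{eq:seeds} and Fact~\ref{fact:hoeffding}(b),
\[
\Pr\Big[\sum_jY'_j>(B/C+5\xi)|S|\Big]\le e^{-\xi^2k/2}\le\frac1{4n^2}.
\]
Moreover, $Y_j=Y'_j$ unless $|S\cap U_j|>2|S|/k$. By Fact~\ref{fact:chernoff}, the latter has probability at most $2e^{-|S|/(3k)}\le1/(8n^3)$. Take a union bound over the at most $n^2$ sets and the $k\le C\le2n$ indices. With probability at least $1/2$, every $S$ satisfies $|S\cap L|=\sum_jY_j\le(B/C+\eta)|S|$.
\end{proof}

\subsection{Fast coloring with spare colors}

We now treat a set whose degrees are much smaller than the number of available colors, so that each trial can use new colors. Two resources grow as the algorithm proceeds. When the set shrinks, there is more memory per node. When its degrees shrink, there are more colors per neighbor. We measure both on the scale
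\[
y_0=0,\qquad y_{i+1}=y_i+1+\lfloor y_i/9\rfloor,\qquad x_i=2^{y_i},\qquad\sigma_i=x_{i+1}/x_i.
\]
The $\sigma_i$ are nondecreasing powers of two, and
\begin{equation}\label{eq:scale}
\sigma_i^9\le2^9x_i.
\end{equation}
Let $T$ be the least index with $x_T\ge\Delta$. Since $y_1=1$ and $y_{i+1}\ge\frac{10}9y_i$, we have $T=O(\log\log\Delta)$ and $2^T=\poly(\log\Delta)$.

\begin{definition}
Fix a number $d^*\ge1$ with $7d^*\le n$. For $0\le b\le a\le T$, a \emph{class of level $(a,b)$} is a set $U$ of uncolored nodes such that $|U|\le n/x_a$ and $G[U]$ has maximum degree at most $d^*/x_b$.
\end{definition}

\begin{lemma}\label{lem:phase}
Let $U$ be a class of level $(a,b)$ with $a<T$. Using four passes, $\Ot(n)$ memory and at most $7d^*$ new colors, one can properly color part of $U$ and split the rest into a class of level $(a+1,b)$ and a class of level $(\max\{a,b+1\},b+1)$.
\end{lemma}

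\begin{proof}
Put $d=d^*/x_b$, $\eta=1/(3\sigma_b)$ and $\delta=\eta/(5\sigma_a)$.

Suppose first that $\eta d<g(\eta)$. Then $G[U]$ has $\Ot(|U|\sigma_b^4)$ edges, which is $\Ot(n)$ by~\eqref{eq:scale}. We store them and color all of $U$ greedily with $\lfloor d\rfloor+1\le2d^*$ new colors. Both output classes are empty.

Now suppose that $\eta d\ge g(\eta)$. In the first pass we apply Lemma~\ref{lem:monitors}, obtaining a family $\Scal$ that monitors $G[U]$ with error $5\delta d$. In the next two passes we apply Lemma~\ref{lem:trial} to the family $\Scal\cup\{U\}$, with $B=d$ and a new palette of $C=\lceil d/\eta\rceil$ colors. Since $\sigma_b\le2x_b$, we have $g(\eta)\le C\le7d^*\le n$. Since $B/C\le\eta$, the uncolored set $L$ satisfies
\[
|S\cap L|\le2\eta d\quad\text{for all }S\in\Scal,\qquad\qquad|L|\le\max\{\eta d,\,2\eta|U|\}\le\frac n{x_{b+1}}.
\]
The last inequality holds because both $d$ and $|U|$ are at most $n/x_b$. The monitors now give $\ex_G(L,2\eta d)\le5\delta d|L|$.

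In the fourth pass we compute the degrees in $G[L]$. Let $X$ be the set of nodes whose degree there exceeds $3\eta d=d^*/x_{b+1}$. Then
\[
|X|\le\frac{5\delta d|L|}{\eta d}=\frac{|L|}{\sigma_a}\le\frac n{x_{a+1}}.
\]
So $X$ is a class of level $(a+1,b)$, and $L\setminus X$ is a class of level $(\max\{a,b+1\},b+1)$.

It remains to bound the memory. We have $1/\eta=O(\sigma_a)$ and $1/\delta=O(\sigma_a^2)$. Computing and storing the monitors takes $\Ot(|U|\sigma_a^6)$ bits, and $|\Scal|=\Ot(|U|\sigma_a^6/d)$. As $C=O(\sigma_bd)$, the trial takes
\[
\Ot\big(|U|\sigma_a^6+\sigma_b^3d\,(|\Scal|+2)\big)=\Ot\big(|U|\sigma_a^9+d^*\sigma_b^3/x_b\big)
\]
bits. By~\eqref{eq:scale}, this is $\Ot(n)$.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $U$ be a class of level $(i,i)$ with $i<T$. Using $O(T-i)$ passes, $\Ot(n)$ memory and at most $7d^*\cdot4^{T-i}$ new colors, one can properly color all but at most $4^{T-i}n/\Delta$ nodes of $U$.
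\end{lemma}

\begin{proof}
In each phase, apply Lemma~\ref{lem:phase} to all current classes with $a<T$. The applications share the same four passes and use pairwise disjoint palettes, so edges between different classes cause no conflicts. A class with $a=T$ is set aside. It has at most $n/x_T\le n/\Delta$ nodes.

The classes form a binary tree. The sum $a+b$ equals $2i$ at the root, increases from a class to each of its children, and is at most $2T-2$ at every class that is processed. Hence there are fewer than $2(T-i)$ phases and fewer than $4^{T-i}$ classes. Since $4^T=\poly(\log n)$, the total memory is $\Ot(n)$.
\end{proof}

This already gives the tradeoff for a constant number of passes.

\begin{restated}{thm:const}
\ThmConst
\end{restated}

\begin{proof}
Let $i$ be the largest index with $x_i\le\Delta^\gamma$. Then $i<T$ and $y_{i+1}>\gamma\log\Delta$, so $T-i\le2+\log_{10/9}(1/\gamma)$. Put $d^*=x_i\Delta\le\Delta^{1+\gamma}$. If $7d^*>n$, give every node its own color.

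Otherwise, take the list $\Hcal$ of Lemma~\ref{lem:seeds} with $q=2d^*$ and $\xi=1/2$. In one pass, count the monochromatic edges of each $h\in\Hcal$. Some $h$ has at most $(n\Delta/2)/d^*=n/(2x_i)$ of them. Find these edges in a second pass, and color every node that is not an end of one of them according to $h$.

The uncolored nodes form a class of level $(i,i)$, to which we apply Lemma~\ref{lem:fast}. At most $4^{T-i}n=\Ot(n)$ edges touch the nodes that remain. We store these edges in a last pass and finish greedily with $\Delta+1$ new colors. The bounds follow from $4^{T-i}=(2/\gamma)^{O(1)}$.
\end{proof}

\subsection{A $(1+\eps)\Delta$-coloring in $O(\log\log\Delta)$ passes for fixed $\eps$}

To use Lemma~\ref{lem:fast} within a budget of $\eps\Delta/2$ colors, we must first reduce the degrees by a factor of $\poly(\log\Delta)/\eps$. Repeated trials on one shared palette will make every subset of the uncolored nodes sparse \emph{on average}. The following lemma turns this into a bound on the maximum degree.

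\begin{lemma}\label{lem:layers}
Let $0<d_0\le\Delta$, and suppose that every nonempty subset of $U$ induces average degree at most $d_0$. Let $\sigma\ge2$ be a power of two. In two passes and $\Ot(|U|(\sigma\Delta/d_0)^2)$ memory one can split $U$ into $1+\log\sigma$ sets, each inducing maximum degree at most $3d_0$, and a remainder of at most $|U|/\sigma$ nodes.
\end{lemma}

\begin{proof}
Put $t=1+\log\sigma$ and $\delta=d_0/(4\sigma\Delta)$. In the first pass compute the summary $H$ of Lemma~\ref{lem:summary} with $d=\Delta$. Search exhaustively for disjoint sets $A_1,\dots,A_t\subseteq U$ that cover all but at most $|U|/(2\sigma)$ nodes and satisfy $\ex_H(A_j,2d_0)\le\delta\Delta|A_j|$ for all $j$.

Such sets exist. Starting from $G[U]$, repeat $t$ times: remove the nodes whose current degree is at most $2d_0$, and let them form the next set. Each step removes at least half of the remaining nodes. Each set has excess $0$ over $2d_0$ in $G$, and so meets the condition in $H$.

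The sets found by the search satisfy $\ex_G(A_j,2d_0)\le2\delta\Delta|A_j|=d_0|A_j|/(2\sigma)$. So at most $|A_j|/(2\sigma)$ nodes have degree above $3d_0$ in $G[A_j]$. The second pass identifies these nodes, and we move them to the remainder.
\end{proof}

\begin{restated}{thm:main}
\ThmMain
\end{restated}

\paragraph{Algorithm description.}
By decreasing $\eps$ by a factor of at most two, we may assume that $1/\eps$ is an integer. Put
\[
Q=2^{3T+1}=\poly(\log\Delta),\qquad d_0=\frac{\eps\Delta}{42Q},\qquad d^*=3d_0,\qquad J=\Big\lceil\frac6\eps\ln\frac{2\Delta}{d_0}\Big\rceil.
\]
If $d_0<2g(\eps/6)$, then $\Delta\le\poly(\eps^{-1}\log n)$. In this case we store the graph and color it greedily with $\Delta+1\le\lceil(1+\eps)\Delta\rceil$ colors. Otherwise $d^*\ge1$ and $7d^*\le\Delta\le n$. We fix a \emph{shared palette} $P$ of $C=\lceil(1+\eps/2)\Delta\rceil$ colors and run four stages.

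\begin{enumerate}
\item Apply Lemma~\ref{lem:monitors} to $V$, with $d=\Delta$ and $\delta=d_0/(10\Delta)$, to get a family $\Scal$. Then apply Lemma~\ref{lem:trial} $J$ times, with the palette $P$, $B=\Delta$ and $\eta=\eps/6$. Each time, $U$ is the set of all uncolored nodes and the family is $\{S\cap U:S\in\Scal\}$.
\item Let the remainder be the set of uncolored nodes. For $i=0,\dots,T-1$, apply Lemma~\ref{lem:layers} to the current remainder with $\sigma=\sigma_i$. Call the sets that are split off \emph{layers}.
\item Treat each layer as a class of level $(0,0)$. Apply Lemma~\ref{lem:fast} to all the layers in parallel, with pairwise disjoint sets of new colors.
\item Store all the edges that touch an uncolored node, and color these nodes greedily from $P$.
\end{enumerate}
Appendix~\ref{app:code} gives the same algorithm as pseudocode.

\paragraph{Analysis.}
We first show that Stage~1 establishes the hypothesis of Lemma~\ref{lem:layers}.

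\begin{lemma}\label{lem:stageone}
After Stage~1, every nonempty set of uncolored nodes induces average degree at most $d_0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:trial} applies because $g(\eps/6)\le d_0\le\Delta\le C\le2n$ and $|\Scal|\le n$. We have $\Delta/C\le1-\eps/3$. So a monitor with $u$ uncolored nodes before a trial has at most $\max\{g(\eps/6),(1-\eps/6)u\}$ after it. After $J$ trials, every monitor has at most
\[
\max\{g(\eps/6),\,e^{-\eps J/6}\Delta\}\le d_0/2
\]
uncolored nodes. Any set $A$ of uncolored nodes thus satisfies $|S\cap A|\le d_0/2$ for all $S\in\Scal$. Hence $\ex_G(A,d_0/2)\le5\delta\Delta|A|=d_0|A|/2$, and the degrees in $G[A]$ add up to at most $d_0|A|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} By Lemma~\ref{lem:stageone}, every application of Lemma~\ref{lem:layers} in Stage~2 is valid. By induction, the remainder has at most $n/x_i$ nodes before step $i$, and at most $n/x_T\le n/\Delta$ nodes at the end. Every layer induces maximum degree at most $3d_0=d^*$, so it is indeed a class of level $(0,0)$. Stages~1 and~3 keep the coloring proper, and Stage~4 completes it because $C\ge\Delta+1$.

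\emph{Colors.} The number of layers is $\sum_{i<T}(1+\log\sigma_i)=T+y_T$. From $y_i+1\le y_{i+1}\le2y_i+1$ we get $T\le y_T<2^T$, so there are at most $2^{T+1}$ layers. Stage~3 therefore uses at most
\[
2^{T+1}\cdot7d^*\cdot4^T=21d_0Q=\eps\Delta/2
\]
new colors. The total number of colors is an integer smaller than $(1+\eps)\Delta+1$, and hence at most $\lceil(1+\eps)\Delta\rceil$.

\emph{Passes.} The four stages take $1+2J$, $2T$, $O(T)$ and $1$ passes, respectively. Since $2\Delta/d_0=84Q/\eps$, we have $J=O(\eps^{-1}(T+\log(2/\eps)))$. Recall that $T=O(\log\log\Delta)$.

\emph{Memory.} Both $\Delta/d_0$ and the value $1/\delta$ of Stage~1 are $O(Q/\eps)$. In Stage~1 there are $\Ot(n/(\delta^3\Delta))$ monitors, each of size at most $\Delta$, and $C\le2\Delta$. This stage therefore takes $\Ot(n/\eps^4+n/(\delta^3\eps^2))$ bits. Step $i$ of Stage~2 takes $\Ot((n/x_i)\sigma_i^2(\Delta/d_0)^2)$ bits, which is $\Ot(n(\Delta/d_0)^2)$ by~\eqref{eq:scale}. Stage~3 takes $\Ot(n)$ bits for each of its $\poly(\log\Delta)$ layers. At most $(Q+1)n/\Delta$ nodes reach Stage~4, so it stores at most $(Q+1)n$ edges. All of these bounds are $n\cdot\poly(\eps^{-1}\log n)$.
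\end{proof}

\subsection{An $O(D\log\log\Delta)$-round algorithm for edge-partitioned inputs}

\begin{restated}{thm:net}
\ThmNet
\end{restated}

\begin{proof}
The root simulates the algorithm of Theorem~\ref{thm:main}. Before each pass it sends its memory down the tree. The results of the pass are then combined on the way up, with each machine adding the contribution of its own edges. A pass gathers three kinds of data.

Counters are sums over the edges, so they are added. Lists of edges that satisfy a condition fixed before the pass are concatenated. A partial list is no longer than the full list, which fits in $\Ot(n)$ bits.

For the summaries of Lemma~\ref{lem:summary}, a machine unites the buffers of equal index and halves until each buffer has fewer than $2M$ edges. Count the halvings, and the edges that enter a buffer from the input or from a halving, over all machines together. It remains true that at most $m/2^i$ edges ever reach index $i$, and that each of them takes part in at most one halving there. The error analysis uses nothing else about the order of the halvings, so it still applies.

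A pass thus costs $2D$ rounds. At the end, the root sends the coloring down the tree.
\end{proof}

\section{Discussion}

For coloring with a linear palette in insertion-only streams, giving up randomness costs at most $O(\log\log\Delta)$ passes when time is not restricted. The only lower bound we know rules out a single pass~\cite{ACS}. Whether a constant number of passes suffices for $O(\Delta)$ colors remains open.

Our method does not reach $\Delta+1$ colors. Its first stage slows down as the palette approaches $\Delta$, and its fast stage needs spare colors. Deletions are a second limitation, because the summary of Lemma~\ref{lem:summary} is not a linear sketch. The third limitation is running time. It would be interesting to construct monitors, or a weaker substitute for them, in polynomial time and near-linear space.

Finally, monitors make no reference to coloring. They reduce the requirement that a set be sparse in every part of a graph to about $n/\Delta$ linear constraints. This may help to derandomize other algorithms whose speed depends on the undecided nodes being evenly spread.

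\appendix
\section{Pseudocode for the Coloring Algorithm}\label{app:code}

The parameters are those of the proof of Theorem~\ref{thm:main}, in the case $d_0\ge2g(\eps/6)$.

\begin{tabbing}
\quad\=\qquad\=\qquad\=\qquad\=\kill
\>$U\gets V$;\quad $\Scal\gets$ monitors for $G$ with error $d_0/2$ (Lemma~\ref{lem:monitors})\\
\>\textbf{repeat} $J$ times\\
\>\>run a trial on $U$ with palette $P$ and family $\{S\cap U:S\in\Scal\}$ (Lemma~\ref{lem:trial})\\
\>\>remove the newly colored nodes from $U$\\
\>\textbf{for} $i=0,\dots,T-1$\\
\>\>split layers off $U$ with $\sigma=\sigma_i$ (Lemma~\ref{lem:layers}), and give each layer level $(0,0)$\\
\>\textbf{while} some class has level $(a,b)$ with $a<T$\\
\>\>\textbf{for} all such classes in parallel, each with its own new colors (Lemma~\ref{lem:phase})\\
\>\>\>\textbf{if} the degree bound is small enough, store the induced edges and color the class\\
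\>\>\>\textbf{else} compute monitors for the class, run a trial, and split the uncolored nodes:\\
\>\>\>\>those of high degree form a class of level $(a+1,b)$\\
\>\>\>\>the others form a class of level $(\max\{a,b+1\},b+1)$\\
\>store the edges that touch uncolored nodes, and color these nodes greedily from $P$
\end{tabbing}

\end{document}
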